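# MINIMAX ESTIMATION OF VARIANCE COMPONENTS IN INDEX MIXED MODELS WITH LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

> We determine how accurately the variance components of a mixed model can be estimated when the mean is an unknown function of $d$ unknown indices. For a link of Hölder smoothness $s$ and a design density bounded above and below, the minimax exponent of each component is $\min\{1/2,(2s+\bar s)/(d+2\bar s)\}$, where $\bar s=\min(s,1)$. The same exponent governs the detection of a random effect. When $s<d/4$, each component is polynomially harder to estimate than their sum. The lower bound holds with Gaussian errors, known indices, known total variance and any fixed number of visits. With known indices and a design density of smoothness $\gamma$, the random-effect variance is root-$n$ estimable if and only if $2s+\gamma\ge d/2$.

## 1 Introduction

Let $n$ subjects be observed at $m\ge2$ visits each, according to the index mixed model
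$$
Y_{ij}=g(B_0^TX_{ij})+\alpha_i+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1.1}
$$
The link $g$ and the $p\times d$ matrix $B_0$, with $B_0^TB_0=I_d$, are unknown. The random effects $\alpha_i$ and the errors $\varepsilon_{ij}$ are centred, with variances $\sigma_\alpha^2$ and $\sigma_\varepsilon^2$. Write $\sigma^2=\sigma_\alpha^2+\sigma_\varepsilon^2$ and $X_i=(X_{i1},\dots,X_{im})$. The numbers $m,p,d$ are fixed. The choice $d=1$ gives the single-index mixed model of Pang and Xue (2010), and $d=p$ gives the nonparametric mixed model.

We ask how well $\sigma_\alpha^2$ and $\sigma_\varepsilon^2$ can be estimated. They determine the intraclass correlation and the weights in estimating equations. Pang and Xue (2010, Theorem 4) give a root-$n$ rate for one index and a twice differentiable link, and on that basis treat the components as known. Their Remark 1 raises the extension to several indices and the resulting curse of dimensionality. For related nonparametric models, see Ruckstuhl, Welsh and Carroll (2000), Lin and Carroll (2000) and Gu and Ma (2005).

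For independent data, the effect of an unknown mean on the error variance is well understood. On a regular grid the rate is $n^{-2s/d}\vee n^{-1/2}$ (Wang et al., 2008; Cai, Levine and Wang, 2009). A random design contains close pairs, which permit faster rates (Robins et al., 2008; Shen et al., 2020). Aronow and Lopatto (2026) showed that the minimax exponent under a rough random design is
$$
\kappa_0=\min\Big\{\frac12,\frac{2s+2\bar s}{d+4\bar s}\Big\},\qquad \bar s=\min(s,1),
$$
when the error law may vary with the covariate. Dobriban et al. (2026) also obtained the upper bound for $s>1$. Park and Jung (2026) treat a related problem, weighted covariances on dependency graphs with unknown means. To our knowledge, the minimax exponent for the components in (1.1) has not been found before.

We show that it is
$$
\kappa=\min\Big\{\frac12,\frac{2s+\bar s}{d+2\bar s}\Big\}, \tag{1.2}
$$
which is strictly smaller than $\kappa_0$ whenever $s<d/4$. First, we construct estimators that attain (1.2) without knowledge of $B_0$. Second, we prove a matching lower bound for all $s$, $d$ and $m$ within the Gaussian model. Third, we trace the loss to the unknown dependence among a subject's covariates. If these covariates were independent, the sample covariance of $Y_{i1}$ and $Y_{i2}$ would estimate $\sigma_\alpha^2$ at the root-$n$ rate for every bounded link. We find exactly how smooth an unknown dependence must be for that rate to survive.

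Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses them. All proofs are in the Appendix.

## 2 Estimation method

If $B_0$ is known, put $\mathcal B_n=\{B_0\}$. Otherwise let $\mathcal B_n$ be an $n^{-1/\bar s}$-net of $\{B:B^TB=I_d\}$ whose size is polynomial in $n$. Put $l_n=1+\log|\mathcal B_n|$. Thus $l_n=1$ in the first case and $l_n=O(\log n)$ in the second.

### 2.1 Estimation of the variance components when $s\le d/4$

Choose points $z_1=0,z_2,\dots,z_J$ in the unit ball of $\mathbb R^d$ at which interpolation by polynomials of degree less than $s$ is uniquely solvable. Choose $r_0\in(0,1)$ so small that this remains true, with uniformly bounded Lagrange polynomials, when each point is moved by at most $r_0$. Put
$$
h=n^{-1/d},\qquad r=r_0\,n^{-(d-4s)/\{2d(d+2\bar s)\}}.
$$
Divide the subjects into $2J+1$ groups of nearly equal size: the *targets*, and groups $\mathcal G_{jk}$ for $j=1,2$ and $k\le J$. For $B\in\mathcal B_n$, write $Z_{ij}=B^TX_{ij}$. Retain target $i$ if the following hold for both $j=1$ and $j=2$:

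1. No other target $i'$ has $|Z_{i'j}-Z_{ij}|\le4h$.
2. Some $i'\in\mathcal G_{j1}$ has $|Z_{i'j}-Z_{ij}|\le rh$.
3. For each $k\ge2$, some $i'\in\mathcal G_{jk}$ has $|Z_{i'j}-Z_{ij}-hz_k|\le r_0h$.

The first such subject in each group is a *helper* of $i$. By the first requirement, different retained targets have different helpers.

Interpolate the visit-$j$ responses of the $J$ helpers for that visit, and evaluate the interpolant at $Z_{ij}$. Let $w_{ijk}$ be the interpolation weights and $R_{ij}$ the difference between $Y_{ij}$ and the interpolated value. Put $\omega_{ij}=1+\sum_kw_{ijk}^2$. Summing over the $M(B)$ retained targets, define
$$
\hat T(B)=\frac1{2M(B)}\sum_i\sum_{j=1}^2\frac{R_{ij}^2}{\omega_{ij}},\qquad
\hat A(B)=\frac1{M(B)}\sum_iR_{i1}R_{i2}.
$$
Call $B$ *admissible* if $M(B)\ge c_0nr^{2d}$, for a small constant $c_0>0$. Let $\hat B$ minimize $\hat T$ over admissible matrices, and set
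$$
\hat\sigma_\alpha^2=\hat A(\hat B),\qquad \hat\sigma_\varepsilon^2=\hat T(\hat B)-\hat A(\hat B). \tag{2.1}
$$
If no matrix is admissible, both estimates are zero.

To estimate $\sigma^2$ alone, match only visit 1. Take $r=r_0n^{-(d-4s)/\{d(d+4\bar s)\}}$, require $M(B)\ge c_0nr^d$, and let $\hat\sigma^2$ be the minimum over such $B$ of the average of $R_{i1}^2/\omega_{i1}$.

**Remark 1.** Each $R_{ij}$ is a two-scale contrast of the kind used by Aronow and Lopatto (2026) and Dobriban et al. (2026). Using separate samples for the two factors of a product follows Newey and Robins (2018). In (2.1) a subject must be matched at two visits simultaneously. This leaves about $nr^{2d}$ usable subjects instead of $nr^d$, which explains the gap between $\kappa$ and $\kappa_0$.

### 2.2 Estimation of the variance components when $s>d/4$

Stack the $N=nm$ responses in a vector $Y$. Let $A_0=I_N$, and let $A_1$ be block diagonal with blocks $\mathbf 1_m\mathbf 1_m^T-I_m$. Consider regression on piecewise polynomials in $B^TX_{ij}$, of degree less than $s$, on cubes of side $n^{-2/(4s+d)}$. Let $Q=Q_B$ be its residual projection. Define $\hat\theta(B)=(\hat\theta_0,\hat\theta_1)$ by
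$$
Y^TQA_aQY=\sum_{b=0}^1\hat\theta_b\,{\rm tr}(QA_aQA_b),\qquad a=0,1. \tag{2.2}
$$
Let $\hat B$ minimize $\hat\theta_0(B)$ over $\mathcal B_n$. Take $\hat\sigma_\alpha^2=\hat\theta_1(\hat B)$ and $\hat\sigma_\varepsilon^2=\hat\theta_0(\hat B)-\hat\theta_1(\hat B)$.

For fixed $B$ these are the quadratic estimators of Rao (1971). Similar degrees-of-freedom corrections appear in Hall and Marron (1990) and Cattaneo, Jansson and Newey (2018).

### 2.3 Estimation under a smooth design

Suppose that $p=d$, $B_0=I_d$, and the design density has smoothness $\gamma\ge0$. In this subsection, piecewise polynomials have degree at most $\lceil s+\gamma\rceil$ on a partition of $[0,1]^d$ into equal cubes.

Choose the side $h\asymp n^{-1/d}$ so that this space has dimension at most $n/4$. Let $Y^{(j)}$ be the vector of visit-$j$ responses, and $Q_j$ the residual projection based on the visit-$j$ covariates. Define
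$$
\check\sigma_\alpha^2=Y^{(1)T}Q_1Q_2Y^{(2)}/{\rm tr}(Q_1Q_2). \tag{2.3}
$$

If each $X_{ij}$ is known to be uniform and $2s+\gamma<d/2$, we use two resolutions. Take
$$
h_2\asymp n^{-1/d},\qquad h_1\asymp h_2\,n^{-(d-4s-2\gamma)/\{d(d+2s+2\gamma)\}}.
$$
Let $K_j$ be the kernel of the $L^2$ projection onto piecewise polynomials on cubes of side $h_j$. Split the subjects into nearly equal groups $\mathcal G_0,\mathcal G_1,\mathcal G_2$, and put
$$
\hat g_j(x)=\frac1{|\mathcal G_j|}\sum_{i\in\mathcal G_j}K_j(x,X_{i1})Y_{i1},\qquad
\bar\sigma_\alpha^2=\frac1{|\mathcal G_0|}\sum_{i\in\mathcal G_0}\prod_{j=1}^2\{Y_{ij}-\hat g_j(X_{ij})\}. \tag{2.4}
$$

## 3 Main Results

For $s>0$, let $\|g\|_s$ be the largest supremum norm of the derivatives of order less than $s$, plus the largest Hölder seminorm, with exponent $s+1-\lceil s\rceil$, of those of order $\lceil s\rceil-1$. Let $\|\cdot\|_0$ be the supremum norm. Fix any $\Lambda>1$. We use the following conditions.

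**(C1)** The $X_i$ are independent, with a common density $f$ on $[0,1]^{pm}$ satisfying $\Lambda^{-1}\le f\le\Lambda$.

**(C2)** The link $g:\mathbb R^d\to\mathbb R$ satisfies $\|g\|_s\le\Lambda$.

**(C3)** The $\alpha_i$ are identically distributed, and so are the $\varepsilon_{ij}$. They are all independent of one another and of the covariates. Their moment generating functions are bounded by $u\mapsto\exp(\Lambda u^2/2)$.

**(C4)** $p=d$, $B_0=I_d$ and $\|f\|_\gamma\le\Lambda$.

**Remark 2.** Condition (C1) imposes no smoothness and no model for the dependence among visits. Condition (C3) leaves both error laws unspecified and allows $\sigma_\alpha^2=0$. Bounded covariates and sub-Gaussian tails are stronger requirements than the moment conditions of Pang and Xue (2010). Condition (C4) is used only in Theorem 4 and Corollary 2. All $O_P$ and $o_P$ statements are uniform over the models satisfying the stated conditions.

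We begin with the upper bounds.

**Theorem 1.** *Assume (C1)–(C3) and $s\le d/4$. If $c_0=c_0(s,d,p,m,\Lambda)$ is small enough, the estimators of Section 2.1 satisfy*
$$
|\hat\sigma_\alpha^2-\sigma_\alpha^2|+|\hat\sigma_\varepsilon^2-\sigma_\varepsilon^2|=O_P(l_n^{1/2}n^{-\kappa}),\qquad
\hat\sigma^2-\sigma^2=O_P(l_n^{1/2}n^{-\kappa_0}).
$$

Let $e$ be the vector of the $\alpha_i+\varepsilon_{ij}$. If $g$ and $B_0$ were known, one would use the analysis of variance estimators
$$
\tilde\sigma_\alpha^2=\frac{e^TA_1e}{N(m-1)},\qquad \tilde\sigma_\varepsilon^2=\frac{e^Te}N-\tilde\sigma_\alpha^2.
$$
Above the threshold $d/4$, nothing is lost to first order.

**Theorem 2.** *Assume (C1)–(C3) and $s>d/4$. The estimators of Section 2.2 satisfy*
$$
|\hat\sigma_\alpha^2-\tilde\sigma_\alpha^2|+|\hat\sigma_\varepsilon^2-\tilde\sigma_\varepsilon^2|=o_P(n^{-1/2}).
$$

The next theorem is our main result. Say that a sequence $\Delta=\Delta_n$ is *hidden* in a class of pairs $(f,g)$ if there are priors $\Pi_0,\Pi_1$ on that class for which the total variation distance between the following two laws of the sample tends to zero:

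- $\mathbb P_0$: $(f,g)\sim\Pi_0$, $\alpha_i=0$ and $\varepsilon_{ij}\sim N(0,1)$;
- $\mathbb P_1$: $(f,g)\sim\Pi_1$, $\alpha_i\sim N(0,\Delta)$ and $\varepsilon_{ij}\sim N(0,1-\Delta)$.

Both laws have the same fixed $B_0$ and the same total variance. When $\Delta$ is hidden, every estimator of either component errs by at least $\Delta/2$, with probability at least $1/2-o(1)$, at some model in the class.

**Theorem 3.** *Let $s<d/4$. For every $\eta>0$, some sequence $\Delta\ge n^{-\kappa-\eta}$ is hidden in the class defined by (C1) and (C2).*

For $s\ge d/4$, the Gaussian submodel with $g=0$ gives the parametric lower bound. The three theorems therefore yield the following.

**Corollary 1.** *Assume (C1)–(C3), with any $s>0$, $1\le d\le p$ and $m\ge2$, and with $B_0$ known or unknown.*

*(a) Each of $\sigma_\alpha^2$ and $\sigma_\varepsilon^2$ can be estimated with error $O_P(n^{-a})$ if $a<\kappa$. Neither can be if $a>\kappa$.*

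*(b) A uniformly consistent test of $\sigma_\alpha^2=0$ against $\sigma_\alpha^2\ge n^{-a}$ exists if $a<\kappa$. If $a>\kappa$, the two maximal error probabilities of every test sum to at least $1-o(1)$.*

For a Lipschitz link of ten indices, for example, the components have exponent $1/4$, whereas their sum is estimated with exponent $2/7$.

We next describe what is gained from information about the design. Put
$$
\kappa(\gamma)=\frac{3s+2\gamma}{d+2s+2\gamma}.
$$

**Theorem 4.** *Assume (C1)–(C4), with $s>0$ and $\gamma\ge0$.*

*(a) If $2s+\gamma\ge d/2$, then $\check\sigma_\alpha^2-\sigma_\alpha^2=O_P(n^{-1/2})$.*

*(b) If $2s+\gamma<d/2$ and every $X_{ij}$ is uniform, then $\bar\sigma_\alpha^2-\sigma_\alpha^2=O_P(n^{-\kappa(\gamma)})$.*

*(c) If $2s+\gamma<d/2$, then for every $\eta>0$ some sequence $\Delta\ge n^{-\kappa(\gamma)-\eta}$ is hidden, even in the subclass where every $X_{ij}$ is uniform.*

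Since $\kappa(\gamma)<1/2$ exactly when $2s+\gamma<d/2$, this settles the root-$n$ question, including its boundary.

**Corollary 2.** *Under (C1)–(C4), with $f$ unknown, $\sigma_\alpha^2$ has a uniformly root-$n$ consistent estimator if and only if $2s+\gamma\ge d/2$.*

At the smoothness orders used by Pang and Xue (2010), $s=2$ and $\gamma=1$, the condition is $d\le10$.

**Remark 3.** The lower bounds use moment matching between priors, as in Lepski, Nemirovski and Spokoiny (1999). Three further devices appear in Aronow and Lopatto (2026): writing interpolation polynomials as mixtures of products, reweighting a prior to cancel the normalization of its density, and factorizing over connected components of the design. Our construction adds compound Poisson fields that couple different visits. It uses all pairs of scales in a hyperbolic cross, as in Smolyak (1963), and cancels the unwanted interactions by matching power sums. The two priors then differ essentially by a Gaussian convolution, which allows Gaussian errors independent of the covariates.

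## 4 Concluding remarks

A rough link and a weak dependence among a subject's covariates can together imitate a random intercept. We have determined the polynomial order of the largest variance they can imitate. Knowing the indices, the error family or the total variance does not change that order, and neither does adding a fixed number of visits. Nor is it a boundary effect: adding an independent Gaussian intercept under both hypotheses moves Theorem 3 to a positive value of $\sigma_\alpha^2$.

Some questions remain. Below the root-$n$ threshold, our bounds match only up to a factor $n^{o(1)}$. At $s=d/4$ with unknown indices, the upper bound carries a factor $(\log n)^{1/2}$. For $\gamma>0$ with unknown marginal densities, we have located the root-$n$ threshold but not the exponent below it. Finally, the estimators use the value of $s$, and the search over $\mathcal B_n$ is intended for fixed $p$.

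## Appendix

Constants $c,C>0$ do not depend on $n$ or on the particular model. Let $B^*\in\mathcal B_n$ be nearest to $B_0$. Then $|g(B_0^Tx)-g(B^{*T}x)|\le C/n$ on $[0,1]^p$.

### A.1 Proof of Theorem 1

Condition on the covariates, and put $b_{ij}=E(R_{ij}\mid X)$. For every $B$, the pairs $(R_{i1},R_{i2})$ are independent over retained targets. They have bounded means and uniformly sub-Gaussian tails. The helpers are distinct subjects, so
$$
{\rm var}(R_{ij}\mid X)=\sigma^2\omega_{ij},\qquad {\rm cov}(R_{i1},R_{i2}\mid X)=\sigma_\alpha^2,\qquad 1\le\omega_{ij}\le C.
$$
Let $b(B)=\{2M(B)\}^{-1}\sum_{i,j}b_{ij}^2/\omega_{ij}$ and $\delta_n=\{l_n/(nr^{2d})\}^{1/2}\asymp l_n^{1/2}n^{-\kappa}$. Bernstein's inequality, a union bound and $2|b_{i1}b_{i2}|\le b_{i1}^2+b_{i2}^2$ give, uniformly over admissible $B$,
$$
\hat T(B)=\sigma^2+b(B)+O_P(\delta_n),\qquad |\hat A(B)-\sigma_\alpha^2|\le Cb(B)+O_P(\delta_n). \tag{A.1}
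$$

Take $B=B^*$, and subtract from $g$ its Taylor polynomial at the first helper. The remainder is zero there, $O((rh)^s)$ at the target, and $O(h^s)$ at the other helpers. For $k\ge2$ the $k$th Lagrange polynomial vanishes at the first helper, so $|w_{ijk}|\le Cr$. Such $k$ occur only when $s>1$. Hence $|b_{ij}|\le C(h^sr^{\bar s}+n^{-1})$, and $b(B^*)\le Cn^{-\kappa}$.

We next show that $B^*$ is admissible. The density of $(Z_{i1},Z_{i2})$ is bounded above. It is bounded below when both coordinates lie within $1/4$ of $B^{*T}\mathbf 1_p/2$. For a target with both coordinates within $1/8$ of that point, the isolation requirement has probability at least $(1-C/n)^n$. Each of the two close helpers exists with probability at least $cr^d$, and each other helper with probability at least $c$. The groups are independent, so $M=M(B^*)$ satisfies $EM\ge cnr^{2d}\to\infty$.

Let $M^{(i)}$ be the count after resampling subject $i$. This can remove the one retained target for which $i$ is the target or a helper, and at most $(2J+1)M$ subjects have such a role. It can also spoil the isolation of other retained targets. Their number is bounded, by packing, and has conditional mean at most $CM/n$. The Efron–Stein inequality gives
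$$
{\rm var}(M)\le\sum_iE(M-M^{(i)})_+^2\le C\,EM.
$$
Thus $B^*$ is admissible with probability tending to one if $c_0$ is small.

On that event $\hat T(\hat B)\le\hat T(B^*)$, so (A.1) gives $b(\hat B)=O_P(\delta_n)$. A second use of (A.1) proves the first assertion. With one matched visit, the same argument gives $EM\ge cnr^d$ and an error of order $h^{2s}r^{2\bar s}+\{l_n/(nr^d)\}^{1/2}$. This is $O(l_n^{1/2}n^{-\kappa_0})$. ∎

### A.2 Proof of Theorem 2

Write $Y=\mu+e$, $\theta=(\sigma^2,\sigma_\alpha^2)$, $\tilde\theta=(e^Te/N,\tilde\sigma_\alpha^2)$ and $b(B)=|Q\mu|^2/N$. The rank of $I-Q$ is at most $k_n=Cn^{2d/(4s+d)}$, and $k_n\log n=o(n)$. The coefficient matrix of (2.2) is therefore $G=G_0+O(k_n)$, where $G_0={\rm diag}\{N,N(m-1)\}$.

The matrix $QA_aQ-A_a$ has bounded norm and rank at most $2k_n$. The vector $e$ is a bounded linear image of independent sub-Gaussian variables. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), its centred quadratic form in this matrix exceeds $C(\sqrt{k_nx}+x)$ in absolute value with probability at most $2e^{-x}$. Together with the sub-Gaussian bound for the linear term, this gives, uniformly in $B\in\mathcal B_n$,
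$$
Y^TQA_aQY-(G\theta)_a=\{G_0(\tilde\theta-\theta)\}_a+\mu^TQA_aQ\mu+O_P\big\{(|Q\mu|+\sqrt{k_n})\sqrt{\log n}\big\}.
$$
Now use $\tilde\theta-\theta=O_P(n^{-1/2})$ and $(b\log n/n)^{1/2}\le b/\log n+\log^2n/n$. Uniformly in $B$,
$$
\hat\theta_0(B)-\tilde\theta_0=\{1+o_P(1)\}b(B)+o_P(n^{-1/2}),\qquad
|\hat\theta_1(B)-\tilde\theta_1|\le\{1+o_P(1)\}b(B)+o_P(n^{-1/2}).
$$
Taylor approximation gives $b(B^*)\le Cn^{-4s/(4s+d)}=o(n^{-1/2})$. The first relation and the definition of $\hat B$ then give $b(\hat B)=o_P(n^{-1/2})$. Evaluating both relations at $\hat B$ completes the proof. ∎

### A.3 Proofs of Theorems 3 and 4(c)

We may take $p=d$ and $B_0=I_d$, since further covariates can be made independent and uniform. Two cases are treated together:

- **Case A:** $2s+\gamma<d/2$, and $t=s$.
- **Case B:** $1<s<d/4$, $\gamma=0$, and $t=1$.

Put $\kappa^*=(2s+t+2\gamma)/(d+2t+2\gamma)$. Case A gives Theorem 4(c), and with $\gamma=0$ it gives Theorem 3 for $s\le1$. Case B gives Theorem 3 for $s>1$.

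Fix $0<\epsilon<\min(s/d,\eta/6)$, and set
$$
\rho=n^{-\epsilon},\qquad H^{-1}=\lceil(n/\rho)^{1/d}\rceil,\qquad K=\lceil2/\epsilon\rceil,\qquad D=\lceil3/\epsilon\rceil.
$$
Let $L$ be the least integer with $2^{L(d+2t+2\gamma)}\ge n^{1-(4s+2\gamma)/d}$, and put
$$
\Delta=\rho^5H^{2s+\gamma}2^{-L(t+\gamma)}.
$$
For large $n$,
$$
\Delta\ge n^{-\kappa^*-6\epsilon},\qquad n\Delta^22^{-dL}\le\rho^{10},\qquad nH^d\le\rho,\qquad H^s\log n\le\rho,\qquad 2^L\le2n. \tag{A.2}
$$
Constants may now depend on $\epsilon$.

**Step 1. Geometry of the design.** Regard $[0,1)^d$ as a torus, and extend functions periodically. Tile it by cubes $I$ of side $H$. Let $I^+$ be the concentric cube of side $11H$.

Denote the design points by $x_a$, where $a=(i,j)$. Two points are *near* if they lie in a common $I^+$. *Clusters* are the connected components of this relation. Form a bipartite multigraph on subjects and clusters, in which each point is an edge joining its subject to its cluster. A design is *regular* if its points are distinct and this multigraph is a forest with at most $K$ subjects in each tree. In a regular design, each $I^+$ contains at most $K$ points, and the points of any one subject are more than $8H$ apart.

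Define
$$
\ell_a=\sum_{b\ne a}\log_2^+\frac{4H}{|x_a-x_b|}.
$$
Call subject $i$ *crowded* if $\sum_j\ell_{ij}>L$, and let $N_c$ be the number of crowded subjects.

**Lemma 1.** *Uniformly over $f\le\Lambda$ and samples of at most $2n$ subjects, the design is regular with probability $1-o(1)$, and $E(N_c;\ \text{regular})\le Cn2^{-(d-\epsilon)L}$.*

*Proof.* Consider a specified forest with $l$ edges on the points of boundedly many subjects. The probability that all its edges join near points is at most $CH^{dl}$. Hence a component with more than $K$ subjects occurs with probability at most $Cn^{K+1}H^{dK}\le Cn\rho^K\to0$.

A component with $r\le K$ subjects and $k$ clusters has a cycle only if $rm\ge r+k$. Spanning trees of its clusters then have $rm-k\ge r$ edges in all. The probability of this is at most $C\sum_{r=1}^Kn^rH^{dr}\to0$.

Now fix $X_i$ with its points more than $8H$ apart, and put
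$$
\vartheta(y)=\prod_j\max(1,4H/|y-x_{ij}|)^{d-\epsilon}.
$$
Then $\int(\vartheta-1)\le CH^d$, so $E\prod_j\vartheta(X_{i'j})\le1+CH^d$ for every $i'\ne i$. It follows that
$$
E\big(2^{(d-\epsilon)\sum_j\ell_{ij}}\mid X_i\big)\le(1+CH^d)^{2n}\le C.
$$
Markov's inequality finishes the proof. ∎

**Step 2. Local perturbations.** An *atom* attached to $I$ is a triple of real functions $(u,v,q)$ with $u=v=0$ and $q=1$ outside $I^+$. The function $v$ will perturb the link, $q$ will perturb the density at each visit, and $u$ will couple the visits. Put $\mu_k=\rho^2H^s2^{-kt}$.

**Lemma 2.** *Fix $\delta\in(0,1/2)$. For large $n$, every $I$ and $0\le k\le L$, there is a measure $\lambda_{k,I}$ of mass $\rho$ on atoms satisfying*
$$
|u|\le1,\qquad \|v\|_s\le\delta,\qquad 1-\delta\le q\le1,
$$
*with the following property. Put $\lambda_k=\sum_I\lambda_{k,I}$. For each tree of a regular design, and each real vector $\xi$ indexed by its points,*
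$$
T_k(a):=\int u(x_a)\prod_bq(x_b)e^{{\rm i}\xi_bv(x_b)}\,d\lambda_k
={\rm i}\mu_k(\pi_k\xi)_a+O\{(H^s|\xi|)^D\}. \tag{A.3}
$$
*Here the $\pi_k$, $k\ge0$, are uniformly bounded real matrices determined by the points of the tree, with*
$$
\pi_k(a,\cdot)=0\quad\text{for }k>\ell_a,\qquad \sum_{k\ge0}\pi_k(a,b)=1(a=b). \tag{A.4}
$$
*In Case A, moreover, $q\equiv1$, the distribution of $u$ is symmetric, and the derivatives of $u$ of each order $l$ are $O((2^L/H)^l)$.*

*Proof.* We first construct measures $\nu_{k,I}$ of mass at most $C(L+1)^K2^{kt}$, on atoms with $|u|\le C$, $\|v\|_s\le C$, $|v|\le CH^s$ and $1-\delta\le q\le1$, such that
$$
\sum_I\int u(x_a)v(x_b)\prod_{b'}q(x_{b'})\,d\nu_{k,I}=H^s\pi_k(a,b). \tag{A.5}
$$

*Case A.* Let $\phi$ be smooth and supported in the ball of radius $1/2$, with $\int\phi^2=1$. Put $H_k=H2^{-k}$ and
$$
\zeta_k(x)=\sum_z\pm\,\phi\{(x-z)/H_k\}.
$$
The signs are independent and fair, and $z$ runs over the points in $I$ of a uniformly shifted lattice of mesh $H_k$. Then
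$$
\Gamma_k(x,y):=\sum_IE\zeta_k(x)\zeta_k(y)=H_k^{-d}\int\phi\Big(\frac{x-z}{H_k}\Big)\phi\Big(\frac{y-z}{H_k}\Big)dz.
$$
This equals one when $x=y$ and zero when $|x-y|\ge H_k$. Set $\zeta_{-1}=0$ and $\Gamma_{-1}=0$.

Let $\nu_{k,I}$ be $2^{ks}$ times the sum of the laws of $(\zeta_k,H_k^s\zeta_k,1)$ and $(-\zeta_{k-1},H_k^s\zeta_{k-1},1)$. Then (A.5) holds with $\pi_k(a,b)=(\Gamma_k-\Gamma_{k-1})(x_a,x_b)$. The support property and telescoping give (A.4).

*Case B.* Rescale so that $H=1$. Let $\chi$ be smooth, radial and nonincreasing, equal to one for $|z|\le1$ and zero for $|z|\ge2$. Put $\psi_0=1-\chi$ and $\psi_l(z)=\chi(2^{l-1}z)-\chi(2^lz)$ for $l\ge1$. These functions are nonnegative and sum to one away from the origin. For $l\ge1$, $\psi_l$ is supported in $2^{-l}\le|z|\le2^{2-l}$.

Let $x=x_a\in I$, and let $y_1,\dots,y_R$ be the other design points in $I^+$. Define
$$
G_k(x,w)=\chi\{2(w-x)\}\sum_{l_1+\dots+l_R=k}\ \prod_{r=1}^R\psi_{l_r}(y_r-x)
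\Big\{1-1(l_r\ge1)\frac{(w-x)^T(y_r-x)}{|y_r-x|^2}\Big\}.
$$
This vanishes at $w=y_r$. Indeed, the expression in braces is zero if $l_r\ge1$, and $\psi_0(z)\chi(2z)=0$ covers the case $l_r=0$. It also vanishes for $w\notin I^+$. Thus $\pi_k(a,b)=G_k(x_a,x_b)$ is diagonal, with entries in $[0,1]$, and satisfies (A.4).

It remains to separate the variables. Substitute $\psi_0=1-\chi$ and expand. This writes $G_k$ as a linear combination, with bounded coefficients, of at most $C(k+1)^K$ terms
$$
\chi\{2(w-x)\}P(w-x)\sum_{r_1,\dots,r_S\ {\rm distinct}}\ \prod_{e=1}^S\vartheta_e(y_{r_e}-x),\qquad 0\le S\le K. \tag{A.6}
$$
Here $P$ is a monomial of degree at most $K$. Each $\vartheta_e$ is $\chi$, which we assign level $0$, or else $\psi_l$ or a coordinate of $\psi_l(z)z/|z|^2$, which we assign level $l\ge1$. The levels add up to $k$. The list of terms does not depend on $R$, because the sum in (A.6) is empty when $S>R$.

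By scaling, a factor of level $l$ has a Fourier transform with $L^1$ norm at most $C2^l$. Apply Fourier inversion, take real parts, and split into positive and negative parts. This expresses $\vartheta_e(y-x)$ as a signed mixture, of mass at most $C2^l$, of products $b'_e(x)b_e(y)$ with $|b'_e|\le1$ and $0\le b_e\le1$.

Similarly, for $x\in I$, the factor $\chi\{2(w-x)\}P(w-x)$ is a signed mixture, of bounded mass, of products $b'_0(x)v(w)$. Here $|b'_0|\le1$, and $v$ is supported inside $I^+$ with bounded derivatives up to order $\lceil s\rceil$. To see this, use the rapid decay of its Fourier transform, and multiply by a fixed smooth cutoff in $w$ that equals one within distance one of $I$.

Finally, put $q_\omega=1-1_{I^+}\sum_e\omega_eb_e$. The sum $\sum_{\rm distinct}\prod_eb_e(y_{r_e})$ is $(-1)^S$ times the coefficient of $\omega_1\cdots\omega_S$ in $\prod_rq_\omega(y_r)$. This polynomial in $\omega$ has degree at most $K$. The coefficient is therefore a fixed linear combination of its values on a finite grid in $[0,\delta/K]^S$.

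Take $q=q_\omega$ and $u=\pm1_I\prod_{e=0}^Sb'_e/q_\omega$, absorbing all signs in $u$. The division cancels the factor $q(x_a)$ in (A.5). The total mass is at most $C(k+1)^K2^k$. Undoing the rescaling and multiplying $v$ by $H^s$ gives (A.5).

*From (A.5) to (A.3).* Choose $w_1,\dots,w_D$ with $\sum_rw_rr^l=1(l=1)$ for $0\le l<D$. Then $\sum_rw_re^{{\rm i}rz}={\rm i}z+O(|z|^D)$ for real $z$. Replace each atom by the $D$ atoms $(w_ru/\delta',r\delta'v,q)$, where the constant $\delta'>0$ is small enough to ensure $\|r\delta'v\|_s\le\delta$.

Let $M_k$ be the resulting mass. Multiply the measure by $\rho/M_k$, and multiply $u$ by $\rho2^{-kt}M_k$. The latter factor is $O(\rho(L+1)^K)=o(1)$, so $|u|\le1$ for large $n$. Equation (A.3) now follows from (A.5). ∎

**Step 3. The priors.** Choose fixed vectors $\tau^0,\tau^1\in\mathbb R^D$ such that
$$
\sum_r(\tau_r^0)^l-\sum_r(\tau_r^1)^l=1(l=1),\qquad 1\le l\le D. \tag{A.7}
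$$
Such vectors exist because the map to the first $D$ power sums has a nonsingular Vandermonde Jacobian at $(1,\dots,D)$. We can thus increase the first power sum while keeping the others fixed, and then rescale both vectors. For $k+k'\le L$, put
$$
c_{kk'}=\frac{\Delta}{2\mu_k\mu_{k'}}\le\rho\,(H2^{-L})^\gamma.
$$

A *channel* is a triple $(k,k',r)$ with $k+k'\le L$ and $1\le r\le D$. Give each channel two Poisson processes of atoms, with intensities $\lambda_k$ and $\lambda_{k'}$. All these processes are independent. Let $U$ and $U'$ be the sums of $u$ over the two processes of a channel. For $\iota=0,1$, define
$$
g=\sum_{\rm atoms}v,\qquad
F_\iota(x_1,\dots,x_m)=\prod_{\rm atoms}\prod_{j=1}^mq(x_j)\ \prod_{\rm channels}\Big\{1+c_{kk'}\tau_r^\iota\sum_{j\ne j'}U(x_j)U'(x_{j'})\Big\}.
$$

The numbers of atoms attached to different cubes are independent Poisson variables with mean $O(\rho L^2)$. Let $\mathcal E$ be the event that all of them are less than $D$. Each point lies in $11^d$ of the cubes $I^+$. Hence, on $\mathcal E$,
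$$
\|g\|_s\le3\cdot11^dD\delta,\qquad (1-\delta)^{11^dDm}-o(1)\le F_\iota\le1+o(1).
$$
Choose $\delta$ so small that $g$ and $f=F_\iota/\int F_\iota$ satisfy (C1) and (C2). In Case A, each of the $O(L^2)$ channel factors is within $C\rho$ of one in the norm $\|\cdot\|_\gamma$. Consequently $\|f-1\|_\gamma=o(1)$ uniformly on $\mathcal E$.

Let $\Pi_\iota$ be the law of $(f,g)$ given $\mathcal E$, reweighted in proportion to $(\int F_\iota)^n$. The density of the sample under $\mathbb P_\iota$ is then
$$
\mathcal Z_\iota^{-1}E\Big[\prod_{i=1}^nF_\iota(X_i)\,\varphi_\iota\{Y_i-g(X_i)\}\ \Big|\ \mathcal E\Big], \tag{A.8}
$$
where $\mathcal Z_\iota$ is a constant, $g(X_i)=(g(X_{ij}))_j$, and $\varphi_\iota$ is the Gaussian density of one subject's noise. For a regular design, this expectation factorizes over trees. Indeed, different trees involve disjoint sets of cubes, and the cubes remain independent given $\mathcal E$.

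**Step 4. The priors differ by a Gaussian convolution.** Fix a tree, let $i$ range over its subjects, and put
$$
\Phi_\iota(\xi)=E\Big[\prod_iF_\iota(X_i)\exp\Big\{{\rm i}\sum_a\xi_ag(x_a)\Big\}\ \Big|\ \mathcal E\Big].
$$
Define a symmetric matrix $W$, whose entries are $O(L^2)$, by
$$
\xi^TW\xi=\sum_i\sum_{j\ne j'}\sum_{k+k'\le L}(\pi_k\xi)_{ij}(\pi_{k'}\xi)_{ij'}.
$$
Put $e_n=(\rho L^2)^D\le n^{-3}L^{2D}$. We claim that, uniformly over trees and $|\xi|\le\log n$,
$$
\Phi_0(\xi)=\Phi_1(\xi)\exp(-\Delta\,\xi^TW\xi/2)+O(e_n). \tag{A.9}
$$

Only boundedly many cubes affect the tree. If they carry $N'$ atoms in all, then $|\prod_iF_\iota(X_i)|\le2^{KN'}$ for large $n$. Since $E(2^{KN'};N'\ge D)=O(e_n)$, removing the conditioning changes $\Phi_\iota$ by $O(e_n)$.

Without the conditioning, the channels are independent. The expectation is then $\prod_{k,k',r}\Psi_{kk'}(c_{kk'}\tau_r^\iota)$, where
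$$
\Psi_{kk'}(c)=E\Big[ZZ'\prod_i\Big\{1+c\sum_{j\ne j'}U(x_{ij})U'(x_{ij'})\Big\}\Big].
$$
Here $Z$ is the product of $\prod_bq(x_b)e^{{\rm i}\xi_bv(x_b)}$ over the atoms of the first process, and $Z'$ is the same product for the second.

The polynomial $\Psi_{kk'}-1$ has degree at most $K$. Its coefficients are $O(\rho)$ uniformly in $\xi$, because $|Z|,|Z'|\le1$ and the number of relevant atoms is Poisson with mean $O(\rho)$. Hence $\log\Psi_{kk'}$ is analytic and bounded on $|c|\le1$. Expanding it through order $D$ and using (A.7), we get
$$
\sum_r\{\log\Psi_{kk'}(c_{kk'}\tau_r^0)-\log\Psi_{kk'}(c_{kk'}\tau_r^1)\}
=c_{kk'}\frac{\Psi'_{kk'}(0)}{\Psi_{kk'}(0)}+O(\rho^{D+1}).
$$

For a Poisson process $\mathcal N$ with intensity $\lambda$ and integrable $\psi$, the Mecke formula states that $E\sum_{z\in\mathcal N}\psi(z,\mathcal N)=\int E\psi(z,\mathcal N+\delta_z)\,d\lambda(z)$ (Last and Penrose, 2017, Theorem 4.1). It gives $E\{U(x_a)Z\}=T_k(a)EZ$. Therefore
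$$
\frac{\Psi'_{kk'}(0)}{\Psi_{kk'}(0)}=\sum_i\sum_{j\ne j'}T_k(ij)T_{k'}(ij').
$$
Substitute (A.3), whose remainder is $O(\rho^D)$ by (A.2), and sum over $k,k'$. Since $c_{kk'}\mu_k\mu_{k'}=\Delta/2$, the logarithms of the two unconditional expectations differ by $-\Delta\xi^TW\xi/2+O(\rho^D)$. This proves (A.9).

**Step 5. Comparison of the samples.** The numbers $\Phi_\iota(0)$ are bounded above and away from zero. By (A.9) at $\xi=0$, the ratio of the two design densities is $(\mathcal Z_1/\mathcal Z_0)\{1+O(ne_n)\}$, uniformly over regular designs. Both design laws are mixtures of laws covered by Lemma 1, so both give regular designs probability $1-o(1)$. It follows that $\mathcal Z_1/\mathcal Z_0\to1$, and that the total variation distance between the design laws tends to zero.

Now condition on a regular design. The responses in different trees are independent. Under $\mathbb P_0$, those in one tree have characteristic function
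$$
e^{-|\xi|^2/2}\,\Phi_0(\xi)/\Phi_0(0).
$$
Introduce the auxiliary law with characteristic function
$$
e^{-\xi^T(I+\Delta W)\xi/2}\,\Phi_1(\xi)/\Phi_1(0).
$$
This is the conditional law under $\mathbb P_1$ with the noise covariance replaced by $I+\Delta W$. That matrix lies between $I/2$ and $2I$ for large $n$.

By (A.9) and the Gaussian factors, the two characteristic functions differ in $L^1$ by $O(e_n\log^{mK}n)$. By Fourier inversion, the densities differ uniformly by the same order. Since $g$ is bounded, both laws give mass $O(n^{-3})$ to the event that some response exceeds $\log n$ in absolute value. Their total variation distance is therefore $O(n^{-2})$. Summed over all trees, it is $O(n^{-1})$.

The actual noise covariance under $\mathbb P_1$ is $I+\Delta A_1$, where $\xi^TA_1\xi=\sum_i\sum_{j\ne j'}\xi_{ij}\xi_{ij'}$. If subject $i$ is not crowded, (A.4) gives, for $j\ne j'$,
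$$
\sum_{k+k'\le L}(\pi_k\xi)_{ij}(\pi_{k'}\xi)_{ij'}=\xi_{ij}\xi_{ij'}.
$$
Thus $W=A_1$ on every tree without a crowded subject. On each other tree, the Kullback–Leibler divergence between the two Gaussian noise laws is at most $C\Delta^2L^4$.

Adding an independent signal with a common law cannot increase this divergence. By Pinsker's inequality, the auxiliary law of all the responses is within $C(\Delta^2L^4N_c)^{1/2}$ of their conditional law under $\mathbb P_1$. Finally, Lemma 1 and (A.2) give
$$
\Delta^2L^4E(N_c;\ \text{regular})\le C\rho^{10}L^42^{\epsilon L}\le C\rho^9L^4\to0.
$$
Hence the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero. This proves Theorem 3.

**Step 6. Exactly uniform marginals in Case A.** Write $F=F_\iota$. In this step $E$ denotes expectation given $\mathcal E$, before reweighting.

Every monomial in the expansion of $F(X_i)-1$ involves at least two visits, and involves each Poisson process at most once. Suppose that a monomial contains a factor $U(x)$ or $U'(x)$, where $x$ is near no other point under consideration. Reverse the signs of $u$ for the atoms of that process attached to cubes with $x\in I^+$. This preserves the joint law of the $u$'s given $\mathcal E$ and changes the sign of that factor alone. Any product containing the factor once therefore has mean zero.

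In a regular design, the forest property implies that every nonempty set of subjects has a member with at most one point near the points of the other members. Removing such members one at a time gives $E\prod_iF(X_i)=1$.

For $n'=n$ or $2n$, the function $E\prod_{i\le n'}F(X_i)/E(\int F)^{n'}$ is a mixture of densities $f^{\otimes n'}$. By Lemma 1, both this mixture and Lebesgue measure give regular designs mass $1-o(1)$. Hence $E(\int F)^{n'}\to1$ for both values of $n'$. The weight used to define $\Pi_\iota$ therefore tends to one in $L^2$.

Let $F_{(j)}$ be the integral of $F$ over all visits but the $j$th. Write $F(x,y)$ with $x$ in position $j$. The sign reversal gives
$$
E\{F(x,y)-1\}\{F(x,y')-1\}=0
$$
unless two of the $2m-1$ points are near. The exceptional set has measure $O(H^d)$, so $E\int(F_{(j)}-1)^2\le CH^d=o(1/n)$. The marginals $f_j$ of $f$ thus satisfy $n\int(f_j-1)^2\to0$ in $\Pi_\iota$-probability.

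Replace $f$ by
$$
\tilde f(x)=f(x)-\sum_j\{f_j(x_j)-1\}.
$$
This density has uniform marginals and $\|\tilde f-1\|_\gamma=o(1)$, so it satisfies (C1) and (C4). The squared Hellinger distance between samples drawn with $f$ and with $\tilde f$ is at most $Cn\sum_j\int(f_j-1)^2$, which tends to zero in probability. The replacement thus changes each $\mathbb P_\iota$ by $o(1)$ in total variation. This proves Theorem 4(c). ∎

### A.4 Proof of Theorem 4(a) and (b)

Let $f_{12}$ be the density of $(X_{i1},X_{i2})$, and $f_1$ that of $X_{i1}$.

*Part (a).* The projections $I-Q_j$ have rank at most $n/4$, so ${\rm tr}(Q_1Q_2)\ge n/2$. Let $b_{ij}$ be the entries of $Q_jE(Y^{(j)}\mid X)$, and put $S=\sum_ib_{i1}b_{i2}$. Given the covariates, (2.3) has mean $\sigma_\alpha^2+S/{\rm tr}(Q_1Q_2)$ and variance $O(1/n)$. It suffices to prove that $S=O_P(\sqrt n)$.

If the cube containing $X_{ij}$ holds $N_{ij}$ visit-$j$ points, Taylor approximation gives $b_{ij}^2\le Ch^{2s}N_{ij}$. The largest count has fourth moment $O(\log^4n)$. Resampling one subject changes residuals in at most two cubes for each visit. By the Efron–Stein inequality, ${\rm var}(S)\le Cnh^{4s}\log^4n=o(n)$.

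Now fix $X_1$, and let $I_1,I_2$ be the cubes containing $X_{11},X_{12}$. The residual $b_{1j}$ depends on subject $i\ge2$ only through $X_{ij}$, with all values outside $I_j$ identified to one symbol. For functions $a_j$ vanishing outside $I_j$,
$$
|{\rm cov}\{a_1(X_{i1}),a_2(X_{i2})\}|\le C\int|a_1|\int|a_2|\le Ch^d\,{\rm sd}\{a_1(X_{i1})\}\,{\rm sd}\{a_2(X_{i2})\}.
$$
The two censored variables thus have maximal correlation at most $Ch^d$. For independent pairs, the maximal correlation between the two resulting sequences is the largest of the individual ones (Witsenhausen, 1975). Since $E(b_{1j}^2\mid X_1)\le Ch^{2s}$, we obtain
$$
ES/n=\iint\beta_1(x)\beta_2(y)f_{12}(x,y)\,dx\,dy+O(1/n),
$$
where $\beta_j(x)=E(b_{1j}\mid X_{1j}=x)=O(h^s)$.

By the normal equations and exchangeability of subjects, $\int\beta_1Pf_1=0$ for every piecewise polynomial $P$. Uniformly in $y$, the function $f_{12}(\cdot,y)/f_1$ is within $Ch^\gamma$ of such a polynomial. Therefore $ES/n=O(h^{2s+\gamma}+n^{-1})=O(n^{-1/2})$.

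*Part (b).* Put $D_j=g-\hat g_j$. Because the marginals are uniform, $ED_j$ is the residual of the $L^2$ projection of $g$. It is $O(h_j^s)$ and orthogonal to the corresponding piecewise polynomials. Moreover,
$$
E\int D_j^2\le C\{1+(nh_j^d)^{-1}\},\qquad {\rm var}\int D_jw\le\frac Cn\int w^2\quad\text{for every }w\in L^2.
$$

Given $\mathcal G_1$ and $\mathcal G_2$, the estimator (2.4) has mean $\sigma_\alpha^2+S'$, where $S'=\iint D_1(x)D_2(y)f_{12}(x,y)\,dx\,dy$. Its conditional variance is at most $Cn^{-1}\prod_j(1+\int D_j^2)$. Since $D_1$ and $D_2$ are independent, this bound has expectation $O(n^{-2}h_1^{-d})$.

Applying the bound for ${\rm var}\int D_jw$ in each variable gives ${\rm var}(S')=O(1/n)$. The orthogonality of $ED_1$ and polynomial approximation of $f_{12}(\cdot,y)$ give $|ES'|\le Ch_1^{s+\gamma}h_2^s$. The mean squared error is therefore at most
$$
C\big(h_1^{2s+2\gamma}h_2^{2s}+n^{-2}h_1^{-d}+n^{-1}\big)\le Cn^{-2\kappa(\gamma)}.\qquad ∎
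$$

## REFERENCES

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Cai, T. T., Levine, M. and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. *J. Multivariate Anal.* **100** 126–136.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. *Econometric Theory* **34** 277–301.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Gu, C. and Ma, P. (2005). Optimal smoothing in nonparametric mixed-effect models. *Ann. Statist.* **33** 1357–1379.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

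Lin, X. and Carroll, R. J. (2000). Nonparametric function estimation for clustered data when the predictor is measured without/with error. *J. Amer. Statist. Assoc.* **95** 520–534.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Pang, Z. and Xue, L. (2010). Estimation for single-index mixed models with longitudinal data. arXiv:1004.0482.

Park, Y. and Jung, H. (2026). Minimax testing and estimation of weighted covariance on dependency graphs with unknown means. arXiv:2611.36490.

Rao, C. R. (1971). Estimation of variance and covariance components—MINQUE theory. *J. Multivariate Anal.* **1** 257–275.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2** 335–421.

Ruckstuhl, A. F., Welsh, A. H. and Carroll, R. J. (2000). Nonparametric function estimation of the relationship between two repeatedly measured variables. *Statistica Sinica* **10** 51–71.

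Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48** 3589–3618.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* **4** 240–243.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36** 646–664.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* **28** 100–113.
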